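\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Orbit}{\mathit{Orbit}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\row}{\mathit{row}}
\newcommand{\Q}{\tilde{Q}}
\newcommand{\F}{\tilde{F}}
\newcommand{\del}{\tilde{\delta}}

\title{Learning Nominal Tree Automata with One Equivalence Query per Orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Nominal Tree Automata}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nakanishi, Takata and Seki gave an active learning algorithm for deterministic bottom-up nominal tree automata (DBNTA) over data symmetries that admit least support. For a target with $n$ orbits of states and supports of size at most $m$, their analysis gives $O(nm^2\log\log m)$ table extensions and equivalence queries, where $m$ can be exponential in $n$. We show that $n$ equivalence queries suffice, whatever $m$ is, and that least supports are not needed. The bound holds whenever products of orbit finite nominal sets are orbit finite, and for every other data symmetry DBNTA cannot be learned at all. We give a new algorithm that attains this bound with polynomially many membership queries for each fixed $m$ in two cases: oligomorphic symmetries with least support when $m$ is given, and smoothly approximated symmetries with no prior knowledge. Any learner with polynomially many membership queries needs $\Omega(n)$ equivalence queries. We also show that the worst-case number of table extensions of the original algorithm is $\Theta(nm)$.
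\end{abstract}

\section{Introduction}

Register automata \cite{KF94} read inputs that carry values from an infinite domain, keep a few of these values, and compare them with later ones. Nominal automata \cite{BKL14} describe the same behavior without mentioning registers. One fixes a \emph{data symmetry}, that is, a group $G$ of permutations of the data domain, and requires the automaton to be invariant under $G$ and to have finitely many orbits of states. The size of such an automaton is measured by two numbers. The number $n$ of orbits corresponds to the number of control states. The \emph{dimension} $m$, which is the number of data values needed to support a state, corresponds to the number of registers.

In active learning, a learner identifies an unknown language by membership and equivalence queries. Equivalence queries are the expensive ones in applications, where each is answered by a model checker or approximated by testing. Angluin's $L^*$ algorithm \cite{An87} asks at most $n$ of them for a finite automaton with $n$ states. Moerman et al.\ \cite{MSSKS17} extended $L^*$ to nominal word automata over the equality symmetry and proved a bound of $O(nm\log m)$ equivalence queries. Their bound on membership queries is not polynomial in $n$ and the counterexample length, even for fixed $m$. Zhou \cite{Zh24} showed that, for given $n$ and $m$, a total of $n^{O(m)}/m^m$ queries suffices in that setting, independently of the counterexample length. Fujinami's recent variant of nominal $L^*$ \cite{Fu26} has polynomially many equivalence queries and factorially many membership queries. There are also categorical versions of $L^*$ \cite{US20,HKRSS20}. The bound of Urbat and Schr\"oder \cite{US20} involves the length of chains of quotients of the target, which again grows with $m$.

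The work closest to ours is by Nakanishi, Takata and Seki \cite{NTS22}. They extended $L^*$ to deterministic bottom-up nominal tree automata (DBNTA) over data symmetries that admit least support. Their Theorem~4 bounds the number of extensions of the observation table, and thereby the number of equivalence queries, by $O(nmj)$, where $j=\Theta(m\log\log m)$ is the number of prime factors of $m!$ counted with multiplicity. The dependence on $m$ matters more for trees than for words. Over a fixed alphabet, a minimum word automaton has $m=O(n)$, whereas a minimum tree automaton can have $m=2^{n-3}$ (Section~\ref{sec:example}).

In this paper we remove both the dependence on $m$ and the assumption of least support. Let $r$ be the maximum arity and $\ell$ the size of the largest counterexample. Our results are as follows.
\begin{enumerate}
\item DBNTA over a data symmetry are learnable if and only if products of orbit finite nominal sets are orbit finite, and then $n$ equivalence queries suffice (Theorem~\ref{thm:char}). Least support is neither necessary nor sufficient.
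\item The bound $n$ is compatible with polynomially many membership queries for each fixed $m$ (Theorem~\ref{thm:main}). This holds for every oligomorphic symmetry with least support, such as the total order symmetry, if $m$ is given. For smoothly approximated symmetries nothing has to be given, and the degree of the polynomial does not depend on $m$. For a fixed alphabet and arity, we get $2^{O(m\log m)}(n\ell)^{r+1}$ membership queries for the equality symmetry. We get $2^{O(m^2)}(n\ell)^{r+1}$ for vector spaces over a fixed finite field, which do not admit least support.
\item For $r\ge 2$, every learner with polynomially many membership queries needs $\Omega(n)$ equivalence queries (Theorem~\ref{thm:lower}).
\item With least support, the algorithm of \cite{NTS22} extends its table at most $\frac32nm+2(n-1)$ times, and $(n-2)m$ extensions can be unavoidable (Theorem~\ref{thm:table}).
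\end{enumerate}

The starting point is Angluin's observation \cite{An81} that membership queries alone identify a finite automaton once access words for its states are known; see \cite{BM04} for a related result on trees. In the nominal setting one access tree per orbit is enough, so supports and local symmetries never cost an equivalence query. The difficulty is to use this fact without filling an observation table, which can have exponentially many orbits of entries. We replace the table by a collection of claims that are refuted one at a time. This draws on contradiction backtracing \cite{Sh83}, on binary search in counterexamples \cite{RS93}, and on storing witnesses of inequivalence as in $L^{\#}$ \cite{VGRW22}.

\section{Preliminaries}

\subsection{Nominal set}

We follow \cite{BKL14,NTS22}. A \emph{data symmetry} $(\D,G)$ consists of a non-empty countable set $\D$ and a subgroup $G$ of $\Sym(\D)$. Groups act on the right. For an element $x$ of a $G$-set, $\Orbit(x)$ is its orbit and $G_x$ is its stabilizer. For a subset $Y$, $\Orbit(Y)$ is the union of the orbits of its elements. The number of orbits of a $G$-set $X$ is written $\omega(X)$, and $X$ is \emph{orbit finite} if this number is finite. Subsets, relations and functions are \emph{equivariant} if they are invariant under $G$.

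Let $G_{(C)}$ be the pointwise stabilizer of $C\subseteq\D$. A finite set $C$ \emph{supports} $x$ if $G_{(C)}\le G_x$. In that case $C\cdot\pi$ supports $x\cdot\pi$, and $C$ supports $f(x)$ for every equivariant function $f$. A $G$-set is \emph{nominal} if all its elements have supports. The symmetry \emph{admits least support} if each element of each nominal set has a support contained in all its supports. For an orbit finite nominal set $X$, $\dim X$ is the least $d$ such that every element has a support of size at most $d$. We write $Y\preceq X$ if some equivariant subset of $X$ has an equivariant surjection onto $Y$. This implies $\omega(Y)\le\omega(X)$ and $\dim Y\le\dim X$.

\begin{definition}
A data symmetry is \emph{product finite} if the product of any two orbit finite nominal sets is orbit finite. It is \emph{oligomorphic} if $N_d=\omega(\D^d)$ is finite for every $d$.
\end{definition}

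In the theory of topological groups, product finiteness is known as Roelcke precompactness; see \cite{Ts12}. The equality symmetry $(\N,\Sym(\N))$ and the total order symmetry $(\mathbb{Q},\mathrm{Aut}(\mathbb{Q},<))$ admit least support \cite{BKL14} and satisfy $N_d\le d^d$. The \emph{vector symmetry} consists of a vector space of countably infinite dimension over a finite field $\mathbb{F}$ and its linear automorphisms. Here the orbit of a tuple is determined by its space of linear dependencies, so $N_d\le|\mathbb{F}|^{d^2}$. It does not admit least support: for independent $u$ and $v$, both $\{v\}$ and $\{u,v-u\}$ support $v$, but $\emptyset$ does not.

\begin{lemma}\label{lem:product}
If $X_1,\ldots,X_k$ are orbit finite nominal sets and $\sum_i\dim X_i\le d$, then $\omega(X_1\times\cdots\times X_k)\le N_d\prod_i\omega(X_i)$. In particular, oligomorphic symmetries are product finite.
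\end{lemma}

\begin{proof}
If the entries of a tuple $\bar c$ support $x$, then $\bar c\cdot\pi\mapsto x\cdot\pi$ is an equivariant surjection from $\Orbit(\bar c)$ onto $\Orbit(x)$. So a product of one orbit from each $X_i$ is an equivariant image of an equivariant subset of $\D^d$.
\qed
\end{proof}

\begin{lemma}\label{lem:hopf}
Let $X$ be an orbit finite nominal set over a product finite symmetry. Every equivariant surjection $f$ from an equivariant subset of $X$ onto $X$ is injective.
\end{lemma}

\begin{proof}
The domain of $f$ has at least $\omega(X)$ orbits, so it is $X$. Then $f\times f$ induces a surjection, and hence a bijection, on the finite set of orbits of $X\times X$. Every orbit in the diagonal is the image of an orbit in the diagonal. Thus no other orbit is mapped into the diagonal.
\qed
\end{proof}

\subsection{Data tree and tree automaton}

Fix $r\ge1$ and an \emph{alphabet} $A$, which is a non-empty orbit finite nominal set. Let $p=\dim A$. The set $\Tree(A)$ of \emph{trees} consists of the terms $a(t_1,\ldots,t_k)$ with $a\in A$, $0\le k\le r$ and $t_i\in\Tree(A)$. The size of a tree is its number of nodes, and $G$ acts on a tree through its labels. A \emph{context} $e$ is a tree in which one leaf is replaced by a hole $\Box$, and $e[t]$ is the result of filling the hole with $t$.

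A \emph{DBNTA} consists of an orbit finite nominal set $Q$ of states, an equivariant set $F\subseteq Q$, and equivariant functions $\delta_k:A\times Q^k\to Q$ for $0\le k\le r$. We put $\delta(a(t_1,\ldots,t_k))=\delta_k(a,\delta(t_1),\ldots,\delta(t_k))$. The DBNTA recognizes the language $\{t\mid\delta(t)\in F\}$.

Let $U$ be a language recognized by a DBNTA. We write $u\approx v$ if $e[u]\in U\Leftrightarrow e[v]\in U$ for all contexts $e$. This is an equivariant congruence, and its classes are the states of the \emph{syntactic automaton} of $U$. If a DBNTA with run function $\delta'$ recognizes $U$, then $\delta'(t)\mapsto[t]_\approx$ is an equivariant homomorphism from its reachable part onto the syntactic automaton. The latter is therefore the minimum DBNTA for $U$. These facts are proved in \cite[Section~4]{NTS22}, and the proofs do not use least supports.

From now on, $\A_U=(Q,F,\delta)$ is the syntactic automaton of the target language $U$, and
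\[
n=\omega(Q),\qquad m=\dim Q .
\]
Thus $\delta(u)=\delta(v)$ if and only if $u\approx v$.

\subsection{Queries}

A \emph{membership query} asks whether one tree belongs to $U$. An \emph{equivalence query} presents a DBNTA, called a conjecture. The teacher either confirms that it recognizes $U$ or returns an arbitrary misclassified tree, called a counterexample. A \emph{learner} is a deterministic strategy that knows $(\D,G)$, $A$ and $r$, and that for every target and every teacher outputs a DBNTA for the target after finitely many queries. We let $\ell$ be the size of the largest counterexample received so far, with $\ell=1$ at the start.

We count queries only. Orbits are handled through representatives, and we do not analyze the cost of computing with them, which depends on how the symmetry is presented.

The following notion underlies all our upper bounds.

\begin{definition}
A set $S$ of trees \emph{covers} a tree $t$ if $\delta(u)\in\delta(\Orbit(S))$ for every subtree $u$ of $t$, including $t$ itself.
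\end{definition}

If $S$ does not cover $t$, then adding the subtrees of $t$ to $S$ increases the number of orbits of $\delta(\Orbit(S))\subseteq Q$. Starting from a non-empty $S$, this can happen at most $n-1$ times.

\section{Observation table}\label{sec:table}

We first give a sharp analysis of the algorithm of \cite{NTS22}. Its table has an equivariant subtree-closed set $\S$ of trees, initially $A$, and an equivariant set $\E$ of contexts, initially $\{\Box\}$. For any tree $t$, let $\row(t)=\{e\in\E\mid e[t]\in U\}$. This set depends only on $\delta(t)$. The table records the rows of the trees $a(s_1,\ldots,s_k)$ with $s_i\in\S$. It is extended in three ways.
\begin{enumerate}
\item[(E1)] If a recorded row is not in $\row(\S)$, the orbit of its tree is added to $\S$.
\item[(E2)] Suppose that two trees of $\S$ with the same row are separated by a context $e[a(s_1,\ldots,\Box,\ldots,s_k)]$ with $e\in\E$ and $s_i\in\S$. Then the orbit of this context is added to $\E$.
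\item[(E3)] If neither applies, the table is called closed and consistent, and a conjecture is made. Its state set is $\row(\S)$, a row is accepting if it contains $\Box$, and the transition on $(a,\row(s_1),\ldots,\row(s_k))$ leads to $\row(a(s_1,\ldots,s_k))$. If a counterexample is returned, the orbits of its subtrees are added to $\S$.
\end{enumerate}
Over a product finite symmetry, each table is filled by finitely many membership queries.

\begin{lemma}\label{lem:cover}
The conjecture of a closed and consistent table classifies correctly every tree covered by $\S$.
\end{lemma}

\begin{proof}
We show by induction that the conjecture reaches $\row(t)$ on each covered tree $t=a(t_1,\ldots,t_k)$. Choose $s_i\in\S$ with $s_i\approx t_i$. On $t_i$ the conjecture reaches $\row(t_i)=\row(s_i)$. So on $t$ it reaches $\row(a(s_1,\ldots,s_k))$, which is $\row(t)$ because $\approx$ is a congruence. Finally, $\Box\in\row(t)$ if and only if $t\in U$.
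\qed
\end{proof}

Chains of subgroups have been used to bound refinement processes for automata with data, for instance in \cite{MRT15,MSSKS17,NTS22}. The next lemma accounts for growing supports and shrinking local symmetries in a single chain.

\begin{lemma}\label{lem:chain}
Suppose that $(\D,G)$ admits least support and that $x$ has a support of size at most $m$. Every chain of subgroups $G\ge H_0>H_1>\cdots>H_\lambda\ge G_x$ satisfies $\lambda\le3m/2$.
\end{lemma}

The proof is in the Appendix.

\begin{theorem}\label{thm:table}
Over every product finite symmetry, the algorithm of \cite{NTS22} terminates after at most $n$ equivalence queries. If the symmetry also admits least support, the table is extended at most $\frac32nm+2(n-1)$ times. For all $n\ge3$ and $m\ge1$, there are an alphabet and a target over the equality symmetry on which every run extends the table at least $(n-2)m$ times.
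\end{theorem}

\begin{proof}
An extension (E1) adds a tree with a new row, and hence adds an orbit to $\delta(\S)$. By Lemma~\ref{lem:cover}, so does an extension (E3). Together they occur at most $n-1$ times. Equality of rows induces an equivariant equivalence relation $\equiv$ on $Q$. Each extension (E2) strictly refines it, and the other extensions leave it unchanged. So (E2) occurs at most $\omega(Q\times Q)$ times. This proves the first statement.

For the second, let $q_1,\ldots,q_n$ represent the orbits of $Q$, and let $H_i\ge G_{q_i}$ be the stabilizer of the class of $q_i$ in $Q/{\equiv}$. When $\equiv$ is refined, the number of orbits of $Q/{\equiv}$ cannot decrease and no $H_i$ can grow. If none of them changes, the natural map from the new quotient to the old one is bijective on orbits and injective on each orbit, so the refinement is not strict. By Lemma~\ref{lem:chain}, (E2) therefore occurs at most $n-1+\frac32nm$ times.

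For the third, take letters $(i,\bar d)$ and $\langle i,j,d\rangle$, where $1\le i\le n-2$, $1\le j\le m$, $d\in\N$, and $\bar d=(d_1,\ldots,d_m)$ is a tuple of distinct data values. Let $U$ consist of the two-node trees with leaf $(i,\bar d)$ and root $\langle i,j,d_j\rangle$. The classes of $\approx$ are the singletons $\{(i,\bar d)\}$, the set $U$, and the set of remaining trees. So there are $n$ orbits, and the dimension is $m$. In the last table, inequivalent leaves have different rows. Two leaves $(i,\bar d)$ and $(i,\bar d')$ that differ only in position $j$ are separated only by contexts $\langle i,j,d\rangle(\Box)$. Hence $\E$ must gain $(n-2)m$ orbits, and an extension adds at most one.
\qed
\end{proof}

\section{Claim table}\label{sec:claims}

An observation table tests a tree against a context in every relative position of their data values. The number of such positions can be exponential in the size of the tree even if its state depends on a single data value. In this section we introduce a structure that retains Lemma~\ref{lem:cover} and avoids these tests. The symmetry is assumed to be product finite.

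Let $S$ be a finite set of trees. Each $s\in S$ is given a finite family $\C(s)$ of finite subsets of $\D$, called \emph{candidates}. We require the candidates to be \emph{adequate}: for each $s\in S$, at least one member of $\C(s)$ supports $\delta(s)$. The learner need not know which one.

A \emph{cell} is a set of trees of the form
\[
\{s\cdot\kappa\pi\mid\kappa\in G_{(C)}\}\qquad(s\in S,\ C\in\C(s),\ \pi\in G).
\]
This cell is supported by $C\cdot\pi$. So the set $X$ of all cells is nominal, $\omega(X)\le\sum_{s\in S}|\C(s)|$, and $\dim X$ is at most the largest size of a candidate. Each cell lies in one orbit of trees, and thus is contained in $U$ or disjoint from $U$. A cell is \emph{pure with value $q$} if $\delta(u)=q$ for all its trees $u$. By adequacy, every tree in $\Orbit(S)$ belongs to a pure cell.

\begin{definition}
A \emph{claim} is an expression of one of the following forms, where $x,x_i,y\in X$, $a\in A$ and $0\le k\le r$. Each claim has an \emph{extent}, which is a set of trees.
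\begin{itemize}
\item The claim $x\sim y$ has extent $x\cup y$.
\item The claim $a(x_1,\ldots,x_k)\to y$ has extent $\{a(u_1,\ldots,u_k)\mid u_i\in x_i\}\cup y$.
\end{itemize}
A claim is \emph{true} if all trees in its extent are equivalent under $\approx$. A \emph{witness} against a claim is a triple $(e,u,v)$ such that $u$ and $v$ are in its extent, $e[u]\in U$ and $e[v]\notin U$.
\end{definition}

The claims form the orbit finite nominal set
\[
\Gamma=X^2\ \sqcup\ \bigsqcup_{k=0}^{r}A\times X^{k+1}.
\]
A \emph{claim table} marks each orbit of $\Gamma$ as \emph{live} or \emph{dead}, and stores a witness against one claim in each dead orbit. Since $U$ is equivariant, translating the stored witnesses gives a witness against every dead claim. In particular, \emph{true claims are always live}. To \emph{kill} a claim is to mark its orbit as dead and store a witness. The claims $x\sim y$ and $y\sim x$ are always killed together.

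A \emph{conflict} consists of a dead claim $y\sim y'$ and either
\begin{enumerate}
\item[(C1)] live claims $y\sim x$ and $y'\sim x'$ with $x\cap x'\ne\emptyset$, or
\item[(C2)] live claims $a(x_1,\ldots,x_k)\to y$, $a(x'_1,\ldots,x'_k)\to y'$, and $x_i\sim x'_i$ for $1\le i\le k$.
\end{enumerate}

\begin{lemma}\label{lem:conflict}
Given a conflict, a witness against one of its live claims can be found with at most $\lceil\log_2(r+2)\rceil$ membership queries.
\end{lemma}

\begin{proof}
Let $(e,u,v)$ be a witness against $y\sim y'$. If $u$ and $v$ both lie in $y$, or both in $y'$, this triple is already a witness against a live claim of the conflict. Otherwise we may assume by symmetry that $u\in y$ and $v\in y'$.

In case (C1), choose $w\in x\cap x'$ and consider the sequence $u,w,v$. In case (C2), choose $w_i\in x_i$ and $w'_i\in x'_i$, put
\[
z_j=a(w'_1,\ldots,w'_j,w_{j+1},\ldots,w_k)\qquad(0\le j\le k),
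\]
and consider the sequence $u,z_0,\ldots,z_k,v$. Either sequence has at most $r+2$ adjacent pairs, and we know that $e[u]\in U$ and $e[v]\notin U$. Binary search finds an adjacent pair $(z,z')$ with $e[z]\in U$ and $e[z']\notin U$. If it is $(z_{j-1},z_j)$, then
\[
\bigl(e[a(w'_1,\ldots,w'_{j-1},\Box,w_{j+1},\ldots,w_k)],\ w_j,\ w'_j\bigr)
\]
is a witness against $x_j\sim x'_j$. Any other adjacent pair lies in the extent of one of the live claims, and $(e,z,z')$ is a witness against that claim.
\qed
\end{proof}

A claim table is \emph{stable} if it has no conflict and every claim $x\sim y$ with $x\subseteq U$ and $y\cap U=\emptyset$ is dead. Consider a stable table. The relation ``$x\sim y$ is live'' is symmetric and equivariant. It is transitive, because there is no conflict (C1) with $x=x'$. It is therefore an equivalence relation on
\[
X_0=\{x\in X\mid x\sim x\text{ is live}\}.
\]
We write $[x]$ for the class of $x$ and $X_0/{\sim}$ for the set of classes. Define a DBNTA as follows.
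\begin{itemize}
\item The states are the elements of $X_0/{\sim}$ and a state $\bot$ fixed by $G$.
\item The accepting states are the classes $[x]$ with $x\subseteq U$.
\item If $a(x_1,\ldots,x_k)\to y$ is live and $x_1,\ldots,x_k,y\in X_0$, the transition on $(a,[x_1],\ldots,[x_k])$ leads to $[y]$. All other transitions lead to $\bot$.
\end{itemize}
Acceptance is independent of the representative by the second condition of stability. The transitions are well defined because there is no conflict (C2). All components are equivariant. The \emph{conjecture} $(\Q,\F,\del)$ of the table is the reachable part of this DBNTA.

\begin{lemma}\label{lem:stable}
The conjecture of a stable claim table classifies correctly every tree covered by $S$, and $\Q\preceq Q$.
\end{lemma}

\begin{proof}
Let $P=\delta(\Orbit(S))$. Every $q\in P$ is the value of a pure cell. If $x$ and $y$ are pure with value $q$, possibly with $x=y$, then $x\sim y$ is true and hence live. So these cells lie in $X_0$ and in a single class, which we call $\varphi(q)$. The function $\varphi:P\to X_0/{\sim}$ is equivariant.

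It is also surjective. Given $x\in X_0$, choose $u\in x$ and a pure cell $x'$ that contains $u$. The claims $x\sim x$ and $x'\sim x'$ are live and $x\cap x'\neq\emptyset$. As there is no conflict (C1), $x\sim x'$ is live. Thus $[x]=\varphi(\delta(u))$.

We show by induction that $\del(t)=\varphi(\delta(t))$ for every covered tree $t=a(t_1,\ldots,t_k)$. Choose pure cells $x_i$ and $y$ with values $\delta(t_i)$ and $\delta(t)$. Every tree in the extent of $a(x_1,\ldots,x_k)\to y$ has state $\delta(t)$ in $\A_U$, so this claim is true and hence live. By induction $\del(t_i)=[x_i]$, and so $\del(t)=[y]=\varphi(\delta(t))$. This state is accepting if and only if $y\subseteq U$, that is, if and only if $t\in U$.

If $P=Q$, every tree is covered and $\bot$ is not reachable. If $P\ne Q$, extend $\varphi$ by mapping $Q\setminus P$ to $\bot$. In both cases the image of $\varphi$ contains $\Q$, and restricting $\varphi$ to $\varphi^{-1}(\Q)$ shows $\Q\preceq Q$.
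\qed
\end{proof}

\section{Learning algorithm}

The learner is Algorithm~\ref{alg:learn}. The candidates of a tree are chosen once, when it enters $S$, in one of two ways.
\begin{enumerate}
\item[(I)] $\C(s)$ consists of one support of $s$ of minimum size. All cells are then singletons.
\item[(II)] If the symmetry admits least support and a bound $\bar m\ge m$ is known, $\C(s)$ consists of all subsets of size at most $\bar m$ of the least support of $s$.
\end{enumerate}
Every support of $s$ supports $\delta(s)$, so choice (I) is adequate. For the same reason, the least support of $\delta(s)$ is among the candidates in (II), so that choice is adequate too.

\begin{algorithm}[t]
\caption{Learning a DBNTA with a claim table}\label{alg:learn}
\begin{algorithmic}[1]
\State Let $S$ contain one leaf from each orbit of $A$;
\Loop
 \State For each new $s\in S$, choose $\C(s)$ and ask whether $s\in U$;
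 \State Add the new claims as live, keeping the marks of the old ones;
 \State Kill each live $x\sim y$ with $x\subseteq U$ and $y\cap U=\emptyset$, using the context $\Box$;
 \While{there is a conflict}
  \State Kill one of its live claims by Lemma~\ref{lem:conflict};
 \EndWhile
 \State Ask an equivalence query with the conjecture $\A$ of the table;
 \If{the answer is \textit{yes}} \State \Return $\A$; \EndIf
 \State Let $t$ be the counterexample;
 \State Optionally, replace $t$ by a counterexample to $\A$ of the same size;\label{line:shrink}
 \State Add all subtrees of $t$ to $S$;
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph*{Correctness and termination}
Each iteration of the inner loop kills an orbit of the orbit finite set $\Gamma$. So the loop ends, and the table is then stable. By Lemma~\ref{lem:stable}, no counterexample is covered by $S$. Hence there are at most $n-1$ counterexamples, and the teacher answers \textit{yes} to one of the first $n$ equivalence queries.

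\paragraph*{Minimality}
Every conjecture satisfies $\Q\preceq Q$. The last one is reachable and recognizes $U$, so it has a homomorphism $\psi$ onto $\A_U$. Let $\varphi$ be an equivariant surjection from a subset of $Q$ onto $\Q$. By Lemma~\ref{lem:hopf}, $\psi\circ\varphi$ is injective. Therefore $\psi$ is injective, and the output is isomorphic to $\A_U$.

\paragraph*{Query analysis}
In the rest of this section, constants in $O$-notation depend only on $A$ and $r$, and on $\mathbb{F}$ for the vector symmetry.

\begin{lemma}\label{lem:count}
Suppose that the symmetry is oligomorphic and that each tree in $S$ has at most $c$ candidates, each of size at most $d$. Outside line~\ref{line:shrink}, Algorithm~\ref{alg:learn} asks $O\bigl((cn\ell)^{r+1}N_{p+(r+1)d}\bigr)$ membership queries.
\end{lemma}

\begin{proof}
No orbit of claims is killed twice. So the number of queries is at most $|S|+\lceil\log_2(r+2)\rceil\,\omega(\Gamma)$ for the current $S$ and $\Gamma$. We have $|S|\le\omega(A)+(n-1)\ell$, $\omega(X)\le c|S|$ and $\dim X\le d$. Lemma~\ref{lem:product} gives $\omega(\Gamma)\le(r+2)\,\omega(A)\,(c|S|)^{r+1}N_{p+(r+1)d}$.
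\qed
\end{proof}

With choice (I), $d$ can be as large as $p\ell$. We now show that for many symmetries, line~\ref{line:shrink} can make $d$ independent of $\ell$ without any knowledge of $m$.

An oligomorphic symmetry is \emph{smoothly approximated} \cite{KLM89} if $\D$ is the union of a chain of finite sets $B_0\subseteq B_1\subseteq\cdots$ with the following property: if two tuples over $B_j$ lie in the same $G$-orbit, then some $\tau\in G$ with $B_j\cdot\tau=B_j$ maps the first to the second. This notion has recently been applied to orbit finite linear algebra in \cite{YBK26}. Fix such a chain. Let $J(d)$ be the least $j$ such that every set of at most $d$ data values can be moved into $B_j$ by an element of $G$. It exists because $N_d$ is finite. Let $\beta(d)$ be the least size of a set that supports all elements of $B_{J(d)}$.

For the equality symmetry, take $B_j=\{0,\ldots,j-1\}$. For the vector symmetry, let $B_j$ be the span of the first $j$ vectors of a basis. The required property holds because partial bijections of a finite set extend to permutations, and isomorphisms between subspaces of a finite-dimensional space extend to automorphisms. In both cases $\beta(d)\le d$.

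\begin{lemma}\label{lem:shrink}
Let the symmetry be smoothly approximated, and let $b=\beta(p+2(r+1)m)$. Suppose that $t$ is a counterexample of size at most $\ell$ to a conjecture $(\Q,\F,\del)$ with $\dim\Q\le m$. Without knowing $m$, and with at most $\ell N_{p+2rb}$ membership queries, one can find a counterexample of the same size in which every subtree has a support of size at most $b$.
\end{lemma}

\begin{proof}
Say that a tree \emph{fits} $B_j$ if each of its labels has a support of size at most $p$ inside $B_j$. The \emph{level} of a tree is the least $j$ such that some tree in its orbit fits $B_j$. Put $J=J(p+2(r+1)m)$ and $B=B_J$. Every leaf has level at most $J$. If a tree has level at most $J$, then it and all its subtrees have supports of size at most $b$.

The procedure visits the inner nodes of $t$, children before parents. Let the current tree be $e[u]$, where $u=a(u_1,\ldots,u_k)$ is the subtree at the visited node. Take a set $R$ of representatives of the $G_u$-orbits on $\Orbit(u_1)\times\cdots\times\Orbit(u_k)$. For each $(v_1,\ldots,v_k)\in R$, put $v=a(v_1,\ldots,v_k)$ and test by one membership query whether $e[v]$ is a counterexample. Replace $u$ by a tree $v$ of least level among those that pass. Some tree passes, because $(u_1,\ldots,u_k)$ is fixed by $G_u$ and so belongs to $R$. The procedure preserves the shape of $t$ and does not refer to $m$.

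We prove that if $u_1,\ldots,u_k$ have level at most $J$, then so does the chosen $v$. Let $\gamma(w)=(\delta(w),\del(w))$. This is the run function of the product automaton, and each of its values has a support of size at most $2m$. Smooth approximation gives the following.
\begin{quote}
$(*)$ If $C\subseteq B$ and $C\cdot\sigma\subseteq B$, there is $\tau\in G$ with $B\cdot\tau=B$ and $\sigma\tau\in G_{(C)}$.
\end{quote}

First we show that if $w$ fits $B$, then $\gamma(w)$ has a support of size at most $2m$ inside $B$. By induction on $w$, some $C\subseteq B$ with $|C|\le p+2rm$ supports the root label of $w$ and the values of $\gamma$ at its children. So $C$ supports $\gamma(w)$. Let $C'$ be a support of $\gamma(w)$ with $|C'|\le2m$. Choose $\sigma$ with $(C\cup C')\cdot\sigma\subseteq B$, and then $\tau$ by $(*)$. Since $\sigma\tau$ fixes $\gamma(w)$, the set $C'\cdot\sigma\tau\subseteq B$ supports $\gamma(w)$.

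Next, choose $\sigma_i$ such that $u_i\cdot\sigma_i$ fits $B$. By the previous paragraph, $\gamma(u_i)$ has a support $C_i$ with $|C_i|\le2m$ and $C_i\cdot\sigma_i\subseteq B$. Let $C_0$ be a support of $a$ with $|C_0|\le p$, and choose $\rho$ with $(C_0\cup\cdots\cup C_k)\cdot\rho\subseteq B$. Applying $(*)$ to $C_i\cdot\rho$ and $\rho^{-1}\sigma_i$ gives $\tau_i$ such that $B\cdot\tau_i=B$ and $\sigma_i\tau_i$ agrees with $\rho$ on $C_i$. Put
\[
v_i=u_i\cdot\sigma_i\tau_i\rho^{-1},\qquad v=a(v_1,\ldots,v_k).
\]
Then $\gamma(v_i)=\gamma(u_i)$, and so $\gamma(v)=\gamma(u)$. Also $v\cdot\rho$ fits $B$, so $v$ has level at most $J$. An element of $G_u$ fixes $a$ and $\gamma(u)$ and preserves levels. Both properties of $v$ therefore remain true when $(v_1,\ldots,v_k)$ is replaced by its representative in $R$. Since $\gamma(e[v])=\gamma(e[u])$, this representative passes the test. Hence the chosen tree has level at most $J$.

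By induction, each visited subtree has level at most $J$ after its visit, and so does the final tree. At each visit, every $u_i$ has a support of size at most $b$, and $u$ has one of size at most $p+rb$. By Lemma~\ref{lem:product},
\[
|R|=\omega\bigl(\Orbit(u)\times\Orbit(u_1)\times\cdots\times\Orbit(u_k)\bigr)\le N_{p+2rb}.
\]
There are at most $\ell$ visits.
\qed
\end{proof}

We obtain the main theorem.

\begin{theorem}\label{thm:main}
Over every product finite symmetry, Algorithm~\ref{alg:learn} outputs the minimum DBNTA for $U$ after at most $n$ equivalence queries and finitely many membership queries. Every conjecture has at most $n$ orbits and dimension at most $m$. Together with these guarantees, the following bounds on membership queries are attained.
\begin{enumerate}
\item[(a)] If the symmetry is oligomorphic and admits least support, and a bound $\bar m\ge m$ is given, the bound is
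\[
O\bigl((n\ell)^{r+1}\,(p\ell+1)^{(r+1)\bar m}\,N_{p+(r+1)\bar m}\bigr).
\]
\item[(b)] If the symmetry is smoothly approximated, then with no information about $n$ or $m$ the bound is
\[
O\bigl((n\ell)^{r+1}N_{p+2rb}\bigr),\qquad\text{where } b=\beta(p+2(r+1)m).
\]
This is $2^{O(m\log m)}(n\ell)^{r+1}$ for the equality symmetry and $2^{O(m^2)}(n\ell)^{r+1}$ for the vector symmetry.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two statements were shown above for any adequate candidates. For (a), use choice (II) and skip line~\ref{line:shrink}. The least support of a tree in $S$ has at most $p\ell$ elements, so Lemma~\ref{lem:count} applies with $c=(p\ell+1)^{\bar m}$ and $d=\bar m$.

For (b), use choice (I) and apply Lemma~\ref{lem:shrink} in line~\ref{line:shrink}. This costs at most $n\ell N_{p+2rb}$ queries in total. Every tree in $S$, including the initial leaves, then has a support of size at most $b$. So Lemma~\ref{lem:count} applies with $c=1$ and $d=b$. The bound follows because $r+1\le2r$ and $N_d$ is non-decreasing in $d$.
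\qed
\end{proof}

\section{Lower bounds}

We first show that the class of symmetries in Theorem~\ref{thm:main} cannot be enlarged.

\begin{theorem}\label{thm:char}
For a data symmetry $(\D,G)$ and $r\ge1$, the following are equivalent.
\begin{enumerate}
\item[(1)] $(\D,G)$ is product finite.
\item[(2)] For every alphabet, there is a learner that asks at most $n$ equivalence queries.
\item[(3)] For every alphabet, there is a learner.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} with choice (I) gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is trivial. Suppose that (1) fails. Then there are single orbit nominal sets $Y$ and $Z$ such that $Y\times Z$ has infinitely many orbits. Let $A=Y\sqcup Z$. For each equivariant $R\subseteq Y\times Z$, let $U_R=\{z(y)\mid(y,z)\in R\}$. This language is recognized by a DBNTA with states $Y\sqcup\{\mathit{accept},\mathit{reject}\}$. It has $\delta_0(y)=y$ for $y\in Y$ and $\delta_1(z,y)=\mathit{accept}$ for $(y,z)\in R$, and all its other transitions lead to $\mathit{reject}$.

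There are uncountably many languages $U_R$. On the other hand, each orbit of $A$ is an image of a subset of some $\D^d$, so $\Tree(A)$ is countable. The output of a learner is determined by the finite sequence of answers it receives, and there are only countably many such sequences. Hence some $U_R$ is not learned.
\qed
\end{proof}

The vector symmetry shows that least support is not necessary for learning. It is not sufficient either.

\begin{proposition}\label{prop:colored}
Some data symmetry admits least support and is not product finite.
\end{proposition}

The proof is in the Appendix. Product finiteness is used tacitly in \cite{NTS22}, where the consistency check treats $\S\times\S\times A\times\E$ as orbit finite. By Theorem~\ref{thm:char} and Proposition~\ref{prop:colored}, it has to be assumed there as well.

Next we show that the number of equivalence queries in Theorem~\ref{thm:main} is optimal up to a constant factor among learners with polynomially many membership queries. We adapt the adversary argument that gives the lower bound $\Omega(n/\log n)$ for word automata \cite{BDGW94}. The logarithm disappears because subtrees can serve as letters of a large alphabet.

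\begin{theorem}\label{thm:lower}
Let $r\ge2$, let the symmetry be arbitrary, and let $A=\{f,g\}$ with the trivial action. Suppose that a learner has, at every moment, asked at most $K(n\ell)^c$ membership queries, for fixed positive integers $K$ and $c$. Then for infinitely many $n$, some target with $n$ orbits and $m=0$ and some teacher force it to ask at least $(n-2)/(3c+2)$ equivalence queries.
\end{theorem}

\begin{proof}
Let $L=3c+1$ and let $h$ be large. Put $\kappa_1=f$ and $\kappa_{i+1}=f(\kappa_i)$. Encode words over $\{1,\ldots,h\}$ as trees by $\langle\varepsilon\rangle=g$ and $\langle wi\rangle=g(\langle w\rangle,\kappa_i)$. A \emph{block} is a word of length $L$. For blocks $z_1,\ldots,z_h$, consider the target
\[
U=\{\langle z_1\cdots z_j\rangle\mid1\le j\le h\}.
\]
One state for each distinct subtree of $\langle z_1\cdots z_h\rangle$ and a sink state suffice, so $n\le h(L+1)+2$. The encodings of the prefixes of $z_1\cdots z_h$ are pairwise inequivalent because $U$ is finite, so $n>hL$. All counterexamples below have size at most $1+hL(h+1)$. Thus $K(n\ell)^c=O(h^{3c})$, and this is at most $h^L-2$ for large $h$.

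The teacher works in stages $j=1,\ldots,h$. In stage $j$ the word $w=z_1\cdots z_{j-1}$ is fixed, and the teacher keeps a pool of choices for $z_j$, which at first contains all blocks. A membership query for a tree $\langle wzv\rangle$, where $z$ is a block and $v$ is a word, is answered \textit{no}, and $z$ is removed from the pool. Any other membership query has the same answer for all choices of $z_j,\ldots,z_h$, and receives that answer. The answers given so far are thus correct for every target that extends $w$ with $z_j$ in the pool. By the bound on membership queries, the pool always keeps at least two blocks. In particular, the learner cannot stop during the stage.

When an equivalence query arrives, the teacher takes distinct blocks $z$ and $z'$ from the pool. It sets $z_j=z$ if the conjecture rejects $\langle wz\rangle$, and $z_j=z'$ otherwise. In both cases $\langle wz\rangle$ is a counterexample. The teacher returns it and starts the next stage. So the learner asks at least $h\ge(n-2)/(L+1)$ equivalence queries.
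\qed
\end{proof}

\section{Example}\label{sec:example}

Take the equality symmetry, $A=\N$ and $r=2$. Call a tree \emph{$i$-good} if it is a complete binary tree of height $i$ whose $2^i$ leaves have distinct labels. Let $U_h$ consist of the trees $a(u,v)$ such that $u$ and $v$ are $h$-good and have the same sequence of leaf labels. For each $0\le i\le h$ and each sequence of $2^i$ distinct values, the $i$-good trees with that leaf sequence form a class of $\approx$. The other two classes are $U_h$ and the set of remaining trees. Hence $n=h+3$ and $m=2^{n-3}$. The bound of \cite{NTS22} is of order $n4^n\log n$ for this target, while Theorems~\ref{thm:table} and~\ref{thm:main} guarantee at most $n$ equivalence queries.

We trace the beginning of a run of Algorithm~\ref{alg:learn} for $h=1$. We use choice (I) and identify singleton cells with trees. At first $S=\{0\}$ and no claim is dead, so the conjecture rejects every tree. Suppose that the teacher returns $t=0(s,s)$, where $s=0(0,1)$. Then $S=\{0,1,s,t\}$, and $t\sim0$ is killed with the witness $(\Box,t,0)$. Let $s'=1(1,0)\in\Orbit(s)$. The dead claim $t\sim0$ and the live claims
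\[
0(s,s)\to t,\qquad 0(s,s')\to0,\qquad s\sim s,\qquad s\sim s'
\]
form a conflict (C2). The binary search finds that $0(s,s)\in U_1$ and $0(s,s')\notin U_1$, and it kills $s\sim s'$ with the context $0(s,\Box)$. The learner has thus found by membership queries that the order of the two stored values matters. The set $\delta(S)$ already meets three of the four orbits of $Q$, so at most one more counterexample can occur.

\section{Conclusion}

We characterized the data symmetries over which DBNTA can be learned, and showed that over all of them one equivalence query per orbit of states is enough. For two large classes of symmetries, the claim table achieves this with polynomially many membership queries for each fixed dimension. For $r\ge2$, the number of equivalence queries is then optimal up to a constant factor.

We do not know whether the bound $\bar m$ can be dropped from Theorem~\ref{thm:main}(a), even for the total order symmetry. We also leave open whether a polynomial bound for each fixed dimension holds for all oligomorphic symmetries, and whether the exponent $r+1$ of $\ell$ can be lowered.

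\appendix
\section*{Appendix}

\noindent{\bf Lemma~\ref{lem:chain}.}
{\it Suppose that $(\D,G)$ admits least support and that $x$ has a support of size at most $m$. Every chain of subgroups $G\ge H_0>H_1>\cdots>H_\lambda\ge G_x$ satisfies $\lambda\le3m/2$.}

\begin{proof}
Let $C$ support $x$, with $|C|\le m$. The right cosets of $H_j$ form a nominal set in which the coset $H_j$ has stabilizer $H_j$. Let $C_j$ be the least support of this coset. So $C_j$ is the least finite set with $G_{(C_j)}\le H_j$, and therefore $C_0\subseteq\cdots\subseteq C_\lambda\subseteq C$. For $\pi\in H_j$, the set $C_j\cdot\pi$ is a support of the same coset and has the same size as $C_j$. Hence $C_j\cdot\pi=C_j$.

Take a new point $*$. Let $P_j$ be the group of those permutations of $C\cup\{*\}$ that agree on $C_j$ with some element of $H_j$. Since $C_j\subseteq C_{j+1}$ and $H_{j+1}\le H_j$, we have $P_{j+1}\le P_j$. The $P_j$-orbit of $*$ is $(C\setminus C_j)\cup\{*\}$, so $P_j$ determines $C_j$. It then also determines $H_j$: because $G_{(C_j)}\le H_j$, the group $H_j$ consists exactly of the elements of $G$ that agree on $C_j$ with a member of $P_j$. Thus $P_0>P_1>\cdots>P_\lambda$.

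Cameron, Solomon and Turull \cite{CST89} proved that the longest chain of subgroups of the symmetric group on $k$ points has length $\lceil3k/2\rceil-\nu(k)-1$, where $\nu(k)\ge1$ is the number of ones in the binary expansion of $k$. With $k=|C|+1$, we get $\lambda\le(3k+1)/2-2=3|C|/2$.
\qed
\end{proof}

\noindent{\bf Proposition~\ref{prop:colored}.}
{\it Some data symmetry admits least support and is not product finite.}

\begin{proof}
Let $\D$ be the Fra\"iss\'e limit of the finite complete graphs whose edges are colored by natural numbers, and let $G$ be its group of color-preserving automorphisms. Every color-preserving bijection between finite subsets extends to an element of $G$. For every finite $V\subseteq\D$ and every assignment of colors to $V$, some vertex outside $V$ is joined to the vertices of $V$ in these colors. Thus $\D$ has one orbit, while $\D^2$ has an orbit for each color. The symmetry is not product finite.

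Let $C$ be an inclusion-minimal support of an element $x$ of a nominal set, and let $C'$ be any support of $x$. Suppose that there is $c\in C\setminus C'$, and put $C_0=C\setminus\{c\}$. We show that $C_0$ supports $x$, contrary to minimality.

Let $\pi\in G_{(C_0)}$. If $c\cdot\pi=c$, then $\pi\in G_{(C)}$ and $\pi$ fixes $x$. Otherwise $c\cdot\pi\notin C$. Choose $c'\notin C\cup C'$ that is joined to each vertex of $C_0\cup C'$ in the same color as $c$ is, and to $c$ in the color of the edge $\{c,c\cdot\pi\}$. Then some $\sigma\in G_{(C_0\cup C')}$ maps $c$ to $c'$. Since $c'$ and $c\cdot\pi$ are joined to $C$ in the same colors, some $\tau\in G_{(C)}$ maps $c'$ to $c\cdot\pi$. Both $\sigma$ and $\tau$ fix $x$, and $\sigma\tau$ agrees with $\pi$ on $C$. Hence $x\cdot\pi=x\cdot\sigma\tau=x$.

This contradiction shows $C\subseteq C'$, so $C$ is the least support of $x$.
\qed
\end{proof}

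\end{document}
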